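\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\grad}{grad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{frontmatter}
\title{Controllability of planar and spatial pendulum trees on a cart: synchrony is the only obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine all attainable sets of a frictionless tree of rigid rods on a cart, in the plane and in space. The number of rods and their mass distributions are arbitrary, provided that the inertia matrix is positive definite and no rod is statically balanced about its joint. One state can be steered to another if and only if both lie in the same members of an explicit finite list of invariant manifolds, on which groups of rods move in synchrony or, for a spatial tree on a rail, with mirror symmetry. The transfer can be made with arbitrarily small accelerations. With unrestricted accelerations it can be made in any prescribed time, except for a spatial tree on a rail.
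\end{abstract}
\end{frontmatter}

\section{Introduction}

Pendulums on a cart are a standard test for methods of nonlinear control. Much of the literature designs controls for a particular task, such as swinging up one link \cite{AF} or three \cite{GEK}. For an arbitrary number of links, controllability has been studied through the linearization at an equilibrium, by Bowden, Holderbaum and Becerra \cite{BHB} in the plane and by Lee, Leok and McClamroch \cite{LLM} in space. Caiado \cite{Cai} took up the global problem for the planar double pendulum, combining recurrence with the Hermann--Nagano theorem. The bracket computation in \cite{Cai} excludes certain parameter values and leaves them undecided. For a ring of interacting particles, Sarychev \cite{Sar} proved controllability for generic potentials and gave exceptional potentials with orbits of lower dimension.

Our aim is to decide exactly which states can be joined, exceptional parameters included. We do so for every tree of rigid rods with positive definite inertia matrix and no statically balanced rod, in three settings: a planar tree on a rail, a spatial tree on a cart that moves over a floor, and a spatial tree on a rail. Theorem~\ref{main} says that the only invariant of a state is its pattern of synchrony, and the possible patterns can be read off the inertia matrix.

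Exceptional parameters do occur. If a double pendulum consists of two uniform rods of equal mass, the first three times as long as the second, then no motion of the cart can unfold it from a folded state at rest. On the other hand, the spatial chain of \cite{LLM} is globally controllable for all masses and lengths. Even on a rail, with a single input, it can be steered between any two states that are not confined to the vertical plane of the rail.

That synchrony is an obstruction is a familiar idea. Veltmann \cite{Vel} explained in this way why a bell and its clapper may swing as one body. The same mechanism underlies balanced colourings of cell networks \cite{SGP} and the necessary conditions for controllability given by equitable partitions \cite{RJME}. The new assertion is the converse. To prove it we show that, near a horizontal configuration, dilations preserve the orbits of the system. Each Taylor coefficient of the Hamiltonian can then be used separately, and a few of them generate all weighted power sums of the coordinates of the rods. The dilations are modelled on Molino's homotheties of singular Riemannian foliations \cite{Mol}. The operation used to generate polynomials is the symmetric product of Lewis and Murray \cite{LM}, applied to gradients. Related brackets are used in \cite{KPS} for small-time control on flat spaces.

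Section~2 describes the system and its synchrony manifolds, and Section~3 lists the classical results that we need. Section~4 states the theorem, derives it from two lemmas on orbits, gives its consequences, and then proves the lemmas. Section~5 discusses the hypotheses.

\section{Pendulum trees on a cart}

Consider $n$ rigid rods in $\R^d$. Each is attached to the cart or to a point of an earlier rod, by a hinge if $d=2$ and by a ball joint if $d=3$. Friction and collisions are ignored. Mass is distributed arbitrarily along each rod. In the plane this also covers any rigid body whose hinges and centre of mass are collinear, because only its mass, centre of mass and moment of inertia matter.

The position $c$ of the cart ranges over a linear subspace $U\subset\R^d$, and the control is its acceleration $u\in U$. The acceleration of gravity is $-g$, where $g\perp U$ and $g\ne0$. The three settings are
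\[
\text{\emph{plane}: } d=2,\ \dim U=1;\quad
\text{\emph{floor}: } d=3,\ \dim U=2;\quad
\text{\emph{rail}: } d=3,\ \dim U=1.
\]
The proofs also use the \emph{weightless} plane and floor, where $g=0$.

Let $q_j\in S^{d-1}$ be the direction of rod $j$, and let $Q=(S^{d-1})^n$. Up to a constant vector, a material point has position $c+\sum_j\ell_jq_j$, with real numbers $\ell_j$ that depend on the point. Put
\[
M_{jk}=\int\ell_j\ell_k\,dm,\qquad a_j=\int\ell_j\,dm .
\]
Throughout the paper we assume that
\begin{equation}\label{hyp}
M\text{ is positive definite and }a_j\ne0\text{ for all }j .
\end{equation}
This holds, for example, if every rod has some mass away from its own joint, and its mass and outer joints lie on one side of that joint. The theorem uses no other property of the symmetric matrix $M$ or the vector $a$.

In the frame of the cart the Lagrangian is $K-V_{g+u}$, where
\[
K=\frac12\sum_{j,k}M_{jk}\,\dot q_j\cdot\dot q_k,\qquad V_w=w\cdot\sum_ja_jq_j .
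\]
The equations of motion are therefore
\begin{equation}\label{sys}
\sum_kM_{jk}\ddot q_k+a_j(g+u)\in\R q_j\quad(1\le j\le n),\qquad \ddot c=u .
\end{equation}
A state is a point $\zeta=(q,\dot q,c,\dot c)$ of $TQ\times U^2$. We give $Q$ the Riemannian metric defined by $K$ and use it to identify $TQ$ with $T^*Q$. Writing $\vec f$ for the Hamiltonian field of a function $f$, the system becomes
\[
\dot\zeta=D(\zeta)+C_u(\zeta),\qquad D=\vec K+\vec V_g+\dot c\,\p_c,\qquad C_u=\vec V_u+u\,\p_{\dot c}.
\]
The fields of the family $\F=\{D+C_u:u\in U\}$ are analytic and complete.

For $\epsilon\in\{\pm1\}^n$, the substitution $q_j\mapsto\epsilon_jq_j$ replaces $M_{jk}$ by $\epsilon_j\epsilon_kM_{jk}$ and $a_j$ by $\epsilon_ja_j$. We call it a \emph{change of signs}. It preserves \eqref{hyp} and replaces the matrix
\[
A=(M_{jk}/a_j)\qquad\text{by}\qquad A_\epsilon=(\epsilon_kM_{jk}/a_j).
\]
These matrices also act on $n$-tuples of vectors.

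Let $W=U+\R g$, and let $G$ be the group of orthogonal maps of $\R^d$ that fix $W$ pointwise. For the plane and the floor, $G$ is trivial. For the rail and the weightless floor, $W$ is a plane and $G$ is generated by the reflection in $W$. In these four settings, a \emph{diagonal} is a subspace $L\subset(\R^d)^n$ defined by a possibly empty set of equations
\begin{equation}\label{diag}
z_i=\tau z_j,\qquad\tau\in G,
\end{equation}
where $i=j$ is allowed. A \emph{synchrony manifold} is a set
\[
N=\{q\in Q:(\epsilon_1q_1,\dots,\epsilon_nq_n)\in L\},\qquad L\text{ a diagonal with }A_\epsilon L\subset L .
\]
There are finitely many, and $Q$ is one of them. The \emph{type} of a state is the set of synchrony manifolds $N$ for which $(q,\dot q)\in TN$.

The equations \eqref{diag} link the indices into \emph{blocks}. In each block one vector $z_i$, which ranges over $\R^d$ or over $W$, determines the others. Thus $N$ is a product of spheres of positive dimension, one for each block. Since $A_\epsilon$ preserves $L\cap W^n$, it preserves the space of vectors in $\R^n$ that are constant on blocks. Explicitly, for all blocks $I$ and $J$,
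\begin{equation}\label{equit}
\frac1{a_j}\sum_{k\in J}\epsilon_kM_{jk}\quad\text{is independent of }j\in I .
\end{equation}
When $G$ is trivial, \eqref{equit} is equivalent to $A_\epsilon L\subset L$.

\begin{lemma}\label{inv}
Every synchrony manifold $N$ is totally geodesic, and $TN\times U^2$ is invariant under \eqref{sys} in both directions of time. If $G$ is trivial, the restricted system again has the form \eqref{sys} and satisfies \eqref{hyp}.
\end{lemma}

\begin{proof}
After a change of signs, $N=L\cap Q$ and $AL\subset L$. For a block $I$ with indicator vector $\one_I$ we have
\[
0<\one_I^TM\one_I=\sum_{j\in I}a_j(A\one_I)_j .
\]
As $A\one_I$ is constant on $I$, the number $a_I=\sum_{j\in I}a_j$ is not zero.

Let $q(t)$ solve the Euler--Lagrange equations of the Lagrangian restricted to $TN$. Then $r=A\ddot q+(g+u,\dots,g+u)$ lies in $L$, and $\sum_ja_jr_j\cdot z_j=0$ for all $z\in T_qN$. Taking $z$ supported on $I$ gives $a_I\,r_i\cdot z_i=0$ for $i\in I$. Here $z_i$ is any vector perpendicular to $q_i$ in the space, $\R^d$ or $W$, attached to the block, and $r_i$ lies in that space. Hence $r_i\in\R q_i$, which is \eqref{sys}. Invariance follows from uniqueness of solutions. The same argument without the term $g+u$ shows that $N$ is totally geodesic. If $G$ is trivial, the restricted system has the coefficients $a_I$ and $\one_I^TM\one_J$, which satisfy \eqref{hyp}.
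\end{proof}

\section{Classical results from geometric control theory}

The following three results hold for a family of complete analytic vector fields on an analytic manifold; see \cite{AS,Jur}. An \emph{orbit} of the family is the set of points obtained from one point by following its fields forwards and backwards in time. The family $\F$ is \emph{bracket-generating} if the value $\Lie_\zeta\F$ of its Lie algebra is the whole tangent space at every point $\zeta$.

\begin{proposition}[Hermann--Nagano]
Every orbit is a connected immersed analytic submanifold, whose tangent space at $\zeta$ is $\Lie_\zeta\F$.
\end{proposition}

We call a smooth vector field, defined on an open set, \emph{tangent} if its value at every $\zeta$ lies in $\Lie_\zeta\F$. Such a field restricts to each orbit. Consequently brackets of tangent fields are tangent, and the flow of a tangent field preserves each orbit and the distribution $\Lie\F$.

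\begin{proposition}[Krener]\label{krener}
Suppose that $\F$ is bracket-generating. For every $\zeta$ and $T>0$ there are $Z_1,\dots,Z_m\in\F$ such that the map $(t_1,\dots,t_m)\mapsto e^{t_mZ_m}\cdots e^{t_1Z_1}\zeta$ is a submersion at some point with all $t_i>0$ and $\sum t_i<T$.
\end{proposition}

The next result combines Poincar\'e recurrence with the Bonnard--Lobry theorem \cite{Bon}.

\begin{proposition}\label{bonnard}
Consider a bracket-generating control-affine system on a connected manifold, with controls in a ball centred at $0$. Suppose that the drift preserves a smooth volume, and that the manifold is covered by open sets of finite volume that are invariant under the drift. Then any point can be steered to any other by a piecewise constant control.
\end{proposition}

We also use a case of Poincar\'e's linearization theorem \cite{Arn}. An analytic vector field that vanishes at a point, with the identity as linear part, equals $\sum x_i\p_{x_i}$ in suitable analytic coordinates centred at that point.

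\section{Controllability analysis}

\begin{theorem}\label{main}
Assume \eqref{hyp}. For the plane, the floor and the rail, the following conditions on two states $\zeta_0,\zeta_1$ are equivalent.
\begin{enumerate}
\item[(a)] Some bounded measurable control steers $\zeta_0$ to $\zeta_1$.
\item[(b)] The states $\zeta_0$ and $\zeta_1$ have the same type.
\item[(c)] For every $\kappa>0$, some piecewise constant control with $|u|\le\kappa$ steers $\zeta_0$ to $\zeta_1$.
\end{enumerate}
For the plane and the floor they are also equivalent to the following condition.
\begin{enumerate}
\item[(d)] For every $T>0$, some piecewise constant control steers $\zeta_0$ to $\zeta_1$ in time exactly $T$.
\end{enumerate}
For the rail there are always states of the same type for which (d) fails.
\end{theorem}

The theorem rests on two lemmas, which are proved at the end of this section.

\begin{lemma}\label{orbits}
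For the plane, the floor, the rail and the weightless floor, every orbit of $\F$ is an open subset of $TN\times U^2$ for some synchrony manifold $N$.
\end{lemma}

\begin{lemma}\label{weightless}
For the weightless plane and the weightless floor, there is an open dense set $Q_0\subset Q$ such that all states with $q\in Q_0$ lie in one open orbit.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Each of (c) and (d) implies (a), and (a) implies (b) by Lemma~\ref{inv}.

\emph{Orbits and types.} Suppose that the orbit of $\zeta$ is open in $TN\times U^2$. If $N'$ belongs to the type of $\zeta$, then by Lemma~\ref{inv} it contains an open part of $N$, and by analyticity all of $N$. So the type of $\zeta$ consists of the synchrony manifolds containing $N$. Since Lemma~\ref{orbits} applies to every state, the states of this type form the set
\begin{equation}\label{stratum}
\Big(TN\setminus\bigcup_{N'\subsetneq N}TN'\Big)\times U^2 ,
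\end{equation}
where $N'$ runs over synchrony manifolds. Each $TN'$ is a closed submanifold of codimension at least two in $TN$, so \eqref{stratum} is connected. It is a disjoint union of relatively open orbits, and hence a single orbit.

\emph{Small controls.} Let $\cO$ be an orbit that is open in $TN\times U^2$, is invariant under translations of $c$, and contains a state $\zeta_*$ with $\dot q=0$ and $\dot c=0$. This covers \eqref{stratum} and, with $N=Q$, the orbit in Lemma~\ref{weightless}. We show that any two points of $\cO$ can be joined by a piecewise constant control with $|u|\le\kappa$.

Let $\Lambda$ be a lattice in $U$. On $TN\times(U/\Lambda)\times U$ the drift preserves the Liouville volume and the proper function $K+V_g+|\dot c|^2$. Bounding $u$ does not change the Lie algebra. By Proposition~\ref{bonnard}, the system with $|u|\le\kappa$ is controllable on $\cO/\Lambda$.

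Let $\Sigma$ be the set of $s\in U$ such that $\zeta_*$ can be steered to its translate by $s$ with these controls. It is closed under addition. It is also symmetric, because \eqref{sys} is invariant under time reversal and $\zeta_*$ is at rest. So $\Sigma$ is a group. Controllability on $\cO/\Lambda$ gives $\Sigma+\Lambda=U$. The abelian group $U/\Sigma$ is then both finitely generated and divisible, so $\Sigma=U$. Every point of $\cO$ can be steered to some translate of $\zeta_*$ and reached from some translate of $\zeta_*$. This proves the claim, and with it that (b) implies (c).

\emph{Prescribed time.} Consider the plane or the floor, and assume (b). By Lemma~\ref{inv} we may replace $Q$ by $N$, so that $\zeta_0$ and $\zeta_1$ lie in an open orbit. Let $Q_0$ be the set given by Lemma~\ref{weightless} for the corresponding weightless system.

Take any states $\zeta,\tilde\zeta$ over $Q_0$. Write $\zeta^\eta$ for $\zeta$ with both velocities multiplied by $\eta$. Apply Proposition~\ref{krener} to the weightless system at $\zeta^0$, and continue to $\tilde\zeta^0$ by the previous step. We obtain control values $u_1,\dots,u_m$ and positive durations $t_1,\dots,t_m$ that steer $\zeta^0$ to $\tilde\zeta^0$, with the endpoint a submersive function of the durations. By the implicit function theorem, for small $\eta$ there are continuous durations $t_i(\eta)>0$, with $t_i(0)=t_i$, that steer $\zeta^\eta$ to $\tilde\zeta^\eta$ when $g$ is replaced by $\eta^2g$.

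For $\eta>0$, replace $t$ by $t/\eta$ in this motion. The result solves \eqref{sys} with the original $g$ and with controls $u_i/\eta^2$. It joins $\zeta$ to $\tilde\zeta$ in time $\eta\sum t_i(\eta)$. By continuity, this time takes all sufficiently small positive values. Concatenating with such transfers from $\zeta$ to itself, we can join $\zeta$ to $\tilde\zeta$ in every positive time.

Finally, by Proposition~\ref{krener} and its time reversal, $\zeta_0$ can be steered to a state over $Q_0$, and $\zeta_1$ can be reached from a state over $Q_0$, each in time less than $T/3$. This proves (d).

\emph{The rail.} Let $e$ be a unit vector in $U$, and put $\mu=e\cdot\sum M_{jk}\,q_j\times\dot q_k$. By \eqref{sys}, $\dot\mu=-e\cdot\sum a_j\,q_j\times g$, so $|\dot\mu|\le|g|\sum|a_j|$ for every control. The states of type $\{Q\}$ are dense, and so two of them have different values of $\mu$. These cannot be joined in arbitrarily short time.
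\end{proof}

Call the system \emph{globally controllable} if every state can be steered to every other.

\begin{corollary}\label{criterion}
For the plane and the floor, the system is globally controllable if and only if, for every $\epsilon\in\{\pm1\}^n$, the only partition satisfying \eqref{equit} is the partition into single indices. For $n=2$, global controllability fails exactly when
\begin{equation}\label{bell}
\frac{M_{11}+\epsilon M_{12}}{a_1}=\frac{M_{12}+\epsilon M_{22}}{a_2}\qquad\text{for }\epsilon=1\text{ or }\epsilon=-1 .
\end{equation}
\end{corollary}

\begin{proof}
All states have the same type exactly when $Q$ is the only synchrony manifold. For $n=2$ the only other partition has one block, and \eqref{equit} becomes \eqref{bell}.
\end{proof}

With $\epsilon=1$, equation \eqref{bell} is Veltmann's condition for a silent bell. For two uniform rods in series, of masses $m_i$ and lengths $r_i$, it reduces to $m_1r_1=-\epsilon(2m_1+m_2)r_2$. This gives the example in the Introduction.

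\begin{corollary}\label{chain}
Consider a serial chain of $n$ massless rods of lengths $r_j>0$, with point masses $m_j>0$ at their outer ends. On the floor, as in the plane, it is globally controllable in any prescribed time. On the rail there are exactly two attainable sets: the states in which all $q_j$ and $\dot q_j$ lie in the vertical plane $W$, and all other states.
\end{corollary}

\begin{proof}
Let $Y_{ij}=r_j$ for $j\le i$ and $Y_{ij}=0$ otherwise, and let $\one=(1,\dots,1)^T$. Then $M=Y^T\mathrm{diag}(m_i)Y$ and $a=Y^T\mathrm{diag}(m_i)\one$. Since $Y^{-1}$ is bidiagonal, $A_\epsilon^{-1}$ is tridiagonal with nonzero entries next to the diagonal. Moreover $A_\epsilon^{-1}\one=(\epsilon_1/r_1,0,\dots,0)^T$. Hence $\one$ lies in no proper $A_\epsilon$-invariant subspace, and all blocks are single indices.

On the rail, a diagonal may still impose $z_i\in W$ for $i$ in some set. The components normal to $W$ then form an $A_\epsilon^{-1}$-invariant coordinate subspace of $\R^n$, which must be $0$ or $\R^n$. Both cases occur, and Theorem~\ref{main} applies.
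\end{proof}

\medskip
It remains to prove Lemmas~\ref{orbits} and~\ref{weightless}. Fix a unit vector $e\in U$ and put $X=V_e$. The critical points of $X$ are the $2^n$ configurations with $q_j=\pm e$. After a change of signs, any given one is $p=(e,\dots,e)$. Put $E=e^\perp$, so that $T_pQ=E^n$.

Products in $\R^n$ are taken componentwise. For $x,z\in E^n$ we write $x\cdot z=(x_j\cdot z_j)_j\in\R^n$ and $|x|^2=x\cdot x\in\R^n$. For $\alpha,\beta\in\R^n$ set
\[
\ip\alpha\beta=\sum_ja_j\alpha_j\beta_j,\qquad \ip xz=\ip\one{x\cdot z},\qquad (x,z)=\ip x{Az}.
\]
The form $\ip\cdot\cdot$ is nondegenerate but may be indefinite, while $(\cdot,\cdot)$ is the Riemannian metric at $p$. The matrix $A$ is symmetric for both. In particular it is diagonalizable, with real nonzero eigenvalues.

Let $B\subset Q$ be open. We call an analytic function $f$ on $T^*B$ \emph{admissible} if $\vec f$, extended by zero in the directions of $U^2$, is tangent. Admissible functions form a vector space closed under Poisson brackets. An analytic function that is a local $C^1$ limit of admissible functions is admissible.

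\begin{lemma}\label{local}
In all five settings there is a ball $B$ about $p$, with Riemannian normal coordinates $x\in E^n$, over which the following hold. The constant fields in the directions of $U^2$ are tangent. The function $\Psi=\frac12\mathrm{dist}(p,\cdot)^2$ is admissible. For $K$, and for every $V_w$ with $w\in W$, the Taylor component of each degree in $x$ is admissible.
\end{lemma}

\begin{proof}
We shrink $B$ whenever necessary.

\emph{Separation of weights.} Let $x$ be any analytic coordinates on a ball about $p$, with momenta $\xi$, and suppose that $\sum x_i\xi_i$ is admissible. Its flow gives the maps $(x,\xi)\mapsto(sx,\xi/s)$, $0<s\le1$, which therefore preserve $\Lie\F$. Give $x$ weight $1$ and $\xi$ weight $-1$. Let $f=\sum f_k$ be the expansion by weight of an analytic function that is polynomial in $\xi$, and let $Z$ be a field on $U^2$. If $\vec f+Z$ is tangent, so is its pull-back $\sum s^k\vec f_k+Z$. At each point this is a convergent Laurent series in $s$ with values in a fixed linear subspace, so its coefficients lie in that subspace. Hence $\vec f_0+Z$ and all $\vec f_k$ with $k\ne0$ are tangent.

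\emph{A first dilation.} For functions on $Q$ let $\Gamma(f,h)$ be the Riemannian scalar product of their gradients. Put $\psi_0=X$ and $\psi_{k+1}=\Gamma(X,\psi_k)$. Then
\[
[C_e,[C_e,D]]=\pm\vec\psi_1,\qquad [C_e,[\vec\psi_k,D]]=\pm\vec\psi_{k+1},
\]
so $\psi_k$ is admissible for $k\ge1$. The Hessian operator of $X$ at $p$ is $S=-A^{-1}$. For $k\ge1$ the function $\psi_k$ and its differential vanish at $p$, and its Hessian operator is $2^kS^{k+1}$. Since $S$ is invertible, some linear combination $\rho$ of these functions has the identity as Hessian operator.

By Poincar\'e's theorem, choose coordinates in which $\grad\rho=\sum x_i\p_{x_i}$. The Hamiltonian field of $\sum x_i\xi_i$ is then $\pm[\vec\rho,D]$, so weights can be separated. The part of $C_u$ of weight zero is $u\,\p_{\dot c}$. This field is therefore tangent, and so is $[u\,\p_{\dot c},D]=u\,\p_c$. It follows that $V_u$ for $u\in U$, and $K+V_g$, are admissible.

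\emph{Separation of gravity.} Let $\sigma$ act on every $q_j$ by the orthogonal map that fixes $e$ and is $-1$ on $E$. It is an isometry of $Q$ that preserves $X$, and hence $\rho$. In our coordinates $\sigma$ commutes with dilations, so it is linear and equals its differential $x\mapsto-x$. Now $\sigma$ preserves $K$ and changes the sign of $V_g$. Thus $K$ contains only even weights and $V_g$ only odd weights. All their components are therefore admissible separately, and so are $K$ and $V_g$.

\emph{Normal coordinates.} Let $K_m$ be the part of $K$ of degree $m$ in $x$, and put $\Gamma_m(f,h)=\{f,\{h,K_m\}\}$. Then $\Gamma=\sum\Gamma_m$, and each $\Gamma_m$ preserves admissibility of functions of $x$. Expand the analytic function $\Psi$ as $\sum_{k\ge2}\Psi_k$. The term $\Psi_2$ is the quadratic part of $\rho$, so it is admissible. We have $\Gamma(\Psi,\Psi)=2\Psi$ and $\Gamma_0(\Psi_2,\Psi_k)=k\Psi_k$. For $k\ge3$ this gives
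\[
(2-2k)\Psi_k=\sum_{\substack{i,j<k\\ i+j+m-2=k}}\Gamma_m(\Psi_i,\Psi_j).
\]
By induction all $\Psi_k$ are admissible, and so is $\Psi$. In normal coordinates, the admissible function $\{\Psi,K\}$ equals $\pm\sum x_i\xi_i$. Separating weights in these coordinates completes the proof.
\end{proof}

We now compute the Taylor components that will be used. The manifold $Q$ is isometrically embedded in $(\R^d)^n$ with the scalar product defined by $M$. At $p$ its second fundamental form sends $x,z$ to $-(x\cdot z)e$. By the Gauss equation, the curvature tensor evaluated on $x,z,\tilde z,x$ is
\begin{equation}\label{curv}
\cR(z,\tilde z)=\ip{|x|^2}{A(z\cdot\tilde z)}-\ip{x\cdot z}{A(x\cdot\tilde z)} .
\end{equation}
Write the momentum as $\xi=(z,\cdot)$. The usual expansion of the inverse metric in normal coordinates gives $K_0=\frac12(z,z)$ and $K_2=\frac16\cR(z,z)$. Let $\nabla$ denote the gradient for the constant metric $(\cdot,\cdot)$. Taking double brackets with $K_0$ and $K_2$, we see that the admissible polynomials in $x$ are closed under the two bilinear operations
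\begin{equation}\label{ops}
(\nabla f,\nabla h)\qquad\text{and}\qquad\cR(\nabla f,\nabla h).
\end{equation}

A geodesic satisfies $A\ddot q=\omega q$ for some $\omega(t)\in\R^n$. If it leaves $p$ with velocity $x$, then $\ddot q(0)=-|x|^2e$, so $\omega(0)=-A|x|^2$. Differentiate the $E$-component of the equation once, and note that this component of $\exp_px$ is odd in $x$. It therefore equals
\[
z=x-\tfrac16A^{-1}\big((A|x|^2)\,x\big)+O(\|x\|^5).
\]
Substitution in $X=\sum a_j\sqrt{1-|z_j|^2}$ gives
\begin{equation}\label{quartic}
\begin{gathered}
X=X(p)-\tfrac12\ip xx+\tfrac1{24}\Omega(x)+O(\|x\|^6),\\
\Omega(x)=4\ip{x\cdot A^{-1}x}{A|x|^2}-3\ip{|x|^2}{|x|^2}.
\end{gathered}
\end{equation}
For $b\in E$, the linear part of $V_b$ is $\sum a_j\,b\cdot x_j$.

The next lemma is the main step. It is purely algebraic, and it needs no assumption on the multiplicities of the eigenvalues of $A$.

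\begin{lemma}\label{algebra}
Let $b\in E$ be a unit vector and put $v_j=b\cdot x_j$. If $d=3$, let $y_j$ be the coordinate of $x_j$ perpendicular to $b$. Let $\cP$ be the smallest vector space of polynomials on $E^n$ that contains $\ip\one v$, $\ip xx$ and $\Omega$, and is closed under the operations \eqref{ops}. Then $\cP$ contains
\[
s_{k,l}=\sum_ja_jv_j^ky_j^{2l}
\]
for all $k,l\ge0$, where only $l=0$ is meant if $d=2$.
\end{lemma}

\begin{proof}
\emph{Step 1: operations that preserve $\cP$.} The first operation, applied to $\ip\one v$ and itself, gives a positive constant. Applied repeatedly to $\ip xx=(x,A^{-1}x)$, it gives $(x,A^{-k}x)$ for all $k\ge1$. Hence $(x,Sx)\in\cP$ for every polynomial $S$ in $A$. So $Sx$ is the gradient of an element of $\cP$, and the derivation $\delta_Sf=df(Sx)$ preserves $\cP$.

Let $P_\lambda$ be the spectral projections of $A$, and write $x_\lambda=P_\lambda x$ and $v_\lambda=P_\lambda v$. The derivations $\delta_{P_\lambda}$ show that $\cP$ is \emph{multigraded}: with any polynomial it contains the component having prescribed degrees in the $x_\lambda$. Furthermore,
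\[
2(\nabla f,S\nabla h)=(\nabla\delta_Sf,\nabla h)+(\nabla f,\nabla\delta_Sh)-\delta_S(\nabla f,\nabla h).
\]
Let $\p f=A\nabla f$, which is the gradient for $\ip\cdot\cdot$. The identity shows that
\begin{equation}\label{star}
\ip{\p f}{S\,\p h}\in\cP\qquad\text{for }f,h\in\cP\text{ and }S\text{ a polynomial in }A .
\end{equation}
Finally, the space $\cB=\{\alpha\in\R^n:\ip\alpha v\in\cP\}$ contains $\one$ and is $A$-invariant. For $\alpha\in\cB$, the constant field $\alpha b=(\alpha_jb)_j$ is the gradient of $\ip{A^{-1}\alpha}v\in\cP$. It may therefore be used as an argument of $\cR$, and differentiation along it preserves $\cP$.

\emph{Step 2: the case $d=2$.} Here we identify $x$ with $v$. The trilinear form $\ip{\alpha\beta}\gamma$ is symmetric, so \eqref{curv} gives
\begin{align*}
\cR(\one,Av)&=\ip{v^2}{A^2v}-\ip{v\,Av}{Av}\\
&=\frac16\sum_{\lambda,\mu,\nu}\big[(\lambda-\mu)^2+(\mu-\nu)^2+(\nu-\lambda)^2\big]\ip{v_\lambda v_\mu}{v_\nu},
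\end{align*}
where the sum runs over triples of eigenvalues. Since $\cP$ is multigraded,
\begin{equation}\label{mixed}
\ip{v_\lambda v_\mu}{v_\nu}\in\cP\qquad\text{unless }\lambda=\mu=\nu .
\end{equation}

To obtain the remaining components, put $\alpha=A\one$. From $\cR(\one,\one)=\ip{\alpha v}v-\ip v{Av}$ we get $f=\frac12\ip{\alpha v}v\in\cP$. For $\nu\ne\lambda$, apply \eqref{star} to this $f$, with $h=\ip{v_\lambda^2}{v_\nu}$ and $S=P_\nu$. The result is $\ip{\alpha v}{P_\nu(v_\lambda^2)}$. Its component $\ip{\alpha v_\lambda}{P_\nu(v_\lambda^2)}$ also lies in $\cP$. Summing these components with coefficients $\nu-\lambda$, we find
\[
\ip{\alpha v_\lambda}{(A-\lambda)(v_\lambda^2)}\in\cP .
\]
The derivative of $\Omega$ along $\alpha$ is
\[
4\ip{\alpha A^{-1}v+v}{A(v^2)}+8\ip{v\,A^{-1}v}{A(\alpha v)}-12\ip{\alpha v}{v^2},
\]
and its component that involves only $v_\lambda$ is
\[
4\lambda\ip{v_\lambda^2}{v_\lambda}+\frac{12}\lambda\ip{\alpha v_\lambda}{(A-\lambda)(v_\lambda^2)} .
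\]
Thus $\ip{v_\lambda^2}{v_\lambda}\in\cP$. Together with \eqref{mixed} this gives $s_{3,0}\in\cP$. The identity $\ip{\p s_{3,0}}{\p s_{k,0}}=3k\,s_{k+1,0}$ now gives all $s_{k,0}$.

\emph{Step 3: for $d=3$, the form $\ip v{Av}$ lies in $\cP$.} All elements of $\cP$ are even in $y$. Their gradients are therefore tangent to the subspace $y=0$, and restriction to it commutes with the operations \eqref{ops}. By Step~2, every $s_{k,0}$ is the restriction of an element of $\cP$, which we may take homogeneous of degree $k$. Take $k=3$ and differentiate along $\alpha b$ and $\beta b$, with $\alpha,\beta\in\cB$. The result is linear and even in $y$, so it equals $6\ip{\alpha\beta}v$. Hence $\cB$ is a subalgebra of $\R^n$ containing $\one$. In particular it is spanned by its idempotents.

Write $\equiv$ for equality modulo $\cP$, and let a prime denote the action of $A^{-1}$. Formula \eqref{curv} gives
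\begin{equation}\label{cong}
\ip{A(\alpha\beta)}{|x|^2}\equiv\ip{\alpha v}{A(\beta v)}\qquad(\alpha,\beta\in\cB).
\end{equation}
Let $\alpha\in\cB$ be idempotent. Comparing the cases $\beta=\one$ and $\beta=\alpha$, we obtain
\begin{equation}\label{q1}
\ip{\alpha v}{A((\one-\alpha)v)}\in\cP .
\end{equation}
Applying $\delta_{A^{-1}}$ to the case $\beta=\alpha$ gives $\ip{A\alpha}{x\cdot x'}\equiv\ip{\alpha v'}{A(\alpha v)}$. The coefficient of $t^2$ in $\Omega(x+t\alpha b)$ belongs to $\cP$ and equals
\begin{multline*}
4\ip{A\alpha}{x\cdot x'}+4\ip{A(\alpha'\alpha)}{|x|^2}-6\ip\alpha{|x|^2}\\
+8\ip{\alpha v'+\alpha'v}{A(\alpha v)}-12\ip{\alpha v}v .
\end{multline*}
Replace the first term by the congruence just obtained. Replace the next two by \eqref{cong}, used for the pairs $\alpha',\alpha$ and $\alpha',\one$. After division by $6$ we get
\begin{equation}\label{q2}
2\ip{\alpha v'+\alpha'v}{A(\alpha v)}-2\ip{\alpha v}v-\ip{\alpha'v}{Av}\in\cP .
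\end{equation}

Let $\cI$ be the space of $\ip\cdot\cdot$-symmetric operators $S$ on $\R^n$ with $\ip v{Sv}\in\cP$, and let $Z$ be their common kernel. We claim that $Z=0$. The derivation $\delta_A$ shows that $SA+AS\in\cI$ for $S\in\cI$, so $AZ=Z$. Regard elements of $\cB$ as multiplication operators. The operator of the form \eqref{q1} is $\frac12(2\alpha-\one)(\alpha A-A\alpha)$, and $2\alpha-\one$ is invertible. Since idempotents span $\cB$, it follows that $A(\gamma z)=\gamma Az$ for all $\gamma\in\cB$ and $z\in Z$. The span of the vectors $\gamma z$ is thus invariant under $A^{\pm1}$ and $\cB$, and on it all these operators commute.

On this span the operator of the form \eqref{q2} reduces to
\[
2\alpha+2A\alpha\alpha'-2\alpha-A\alpha'=A(2\alpha-\one)\alpha',
\]
where the products are compositions of operators. It vanishes on $Z$. So the componentwise product $\alpha'z$ is zero for all $z\in Z$ and all idempotents $\alpha\in\cB$, and by linearity for all $\alpha\in\cB$. Taking $\alpha=A\one$ gives $z=0$, as claimed.

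Let $f_i=\ip v{S_iv}$, where the $S_i$ form a basis of $\cI$. Since $Z=0$, the element $\sum_i(\nabla f_i,\nabla f_i)$ of $\cP$ is a positive definite quadratic form in $v$ alone. Write it as $\ip v{AHv}$, with $H$ invertible and symmetric for the scalar product defined by $M$. The first operation in \eqref{ops} gives $\ip v{AH^kv}$ for all $k\ge1$, and a linear combination of these is $\ip v{Av}$.

\emph{Step 4: conclusion for $d=3$.} By Step~3, $\cP$ is graded by the degree in $v$. It is also graded by total degree, and hence by the degree in $y$. So it contains the restrictions of its elements to $y=0$, and in particular all $s_{k,0}$. The field $v'b$ is the gradient of $\frac12s_{2,0}$. The part of $\cR(\one b,v'b)$ of degree two in $y$ is $\ip{y^2}v=s_{1,1}$. Finally,
\[
\ip{\p s_{1,1}}{\p s_{k+1,l}}=(k+1)\,s_{k,l+1}+4l\,s_{k+2,l},
\]
and induction on $l$ completes the proof.
\end{proof}

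\begin{proof}[Proof of Lemma~\ref{orbits}]
Let $\cO$ be an orbit. The tangent field $[C_e,D]$ is, up to sign, the cotangent lift of $\grad X$ plus a constant field on $U^2$. Every gradient trajectory of $X$ converges to a critical point. After a change of signs, we may therefore assume that $\cO$ has points over the ball $B$ of Lemma~\ref{local}.

For every $G$-invariant polynomial $\pi$ on $E$, the function $s_\pi(x)=\sum a_j\pi(x_j)$ is admissible. Indeed, for a unit vector $b\in W\cap E$, Lemma~\ref{local} and the expansions after it show that all elements of $\cP$ are admissible. If $G$ is trivial, every unit vector $b\in E$ is allowed, and the powers $(b\cdot{}\,)^k$ span all polynomials on $E$. Otherwise $W\cap E=\R b$, and the invariant polynomials are spanned by the monomials $v^ky^{2l}$. In both cases Lemma~\ref{algebra} gives the assertion.

Among the points of $\cO$ over $B$, choose $\zeta$ whose normal coordinates $x^0$ satisfy the fewest equations of the form \eqref{diag}. Let $L$ be the diagonal defined by all those that $x^0$ satisfies. Put $L_E=L\cap E^n$ and $m=\dim L_E$. A point of $\cO$ near $\zeta$ satisfies no further equation, so by minimality it satisfies all of these. Thus a neighbourhood of $\zeta$ in $\cO$ projects into $L_E$. The $x$-component at $\zeta$ of every tangent field therefore lies in $L_E$. For the drift, this says that $\dot x\in L_E$ at $\zeta$.

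Every $z\in L_E$ equals $\p s_\pi(x^0)=(\grad\pi(x_j^0))_j$ for some invariant $\pi$, with the Euclidean gradient on $E$. To see this, note that the assignment $\tau x_j^0\mapsto\tau z_j$, for $\tau\in G$ and $1\le j\le n$, is well defined by the definition of $L$. Choose a polynomial with these gradients at these finitely many points, and average it over $G$.

Choose $\pi_1,\dots,\pi_m$ so that the vectors $\p s_{\pi_i}(x^0)$ form a basis of $L_E$. At $\zeta$, the Hamiltonian fields of the $s_{\pi_i}$ are vertical and independent. Those of the admissible functions $\{s_{\pi_i},K_0\}$ have the independent $x$-components $\pm A^{-1}\p s_{\pi_i}(x^0)$. These components lie in $L_E$, so $AL_E=L_E$. Counting also the directions of $U^2$, we obtain
\[
\dim\cO\ge2m+2\dim U .
\]

The diagonal splits as $L=(L^0\otimes W)\oplus(L^1\otimes W^\perp)$, with subspaces $L^0,L^1\subset\R^n$; the second summand is absent if $G$ is trivial. Since $E$ contains $W^\perp$ and a nonzero vector of $W$, the equality $AL_E=L_E$ implies $AL=L$. So $N=L\cap Q$ is a synchrony manifold. It passes through $p$, has tangent space $L_E$ there, and is totally geodesic. Hence it contains $L_E\cap B$ in normal coordinates, and $\zeta\in TN\times U^2$. By Lemma~\ref{inv}, $\cO\subset TN\times U^2$. This manifold has dimension $2m+2\dim U$, so $\cO$ is open in it.
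\end{proof}

\begin{proof}[Proof of Lemma~\ref{weightless}]
It suffices to find an open dense set $Q_0$ such that every state over $Q_0$ has an open orbit. Indeed, the states over one point of $Q_0$ form a connected set, so they then lie in one orbit. Any two points of $Q_0$ are joined by a geodesic, which is a motion with $u=0$, so this orbit does not depend on the point.

For the weightless floor, Lemma~\ref{orbits} shows that we can take for $Q_0$ the complement of the proper synchrony manifolds.

For the weightless plane we use the topology of the torus $Q=\R^n/2\pi\mathbb Z^n$, with $p$ as origin. As in the previous proof, every orbit has a point over one of the balls of Lemma~\ref{local}. It contains the whole copy of $U^2$ through that point. The flows of $\F$ map such copies onto each other, so every orbit is a union of them. It is therefore enough to show that $\vec K$ and $\vec X$ are bracket-generating on $T^*Q$ over an open dense set.

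The Lie algebra generated by $K$ and $X$ under the Poisson bracket is graded by the degree in the momenta. Let $\mathcal S$ be its part of degree zero, and put $\mathcal H_q=\{\grad f(q):f\in\mathcal S\}$. Let $k$ be the maximal dimension of $\mathcal H_q$, and let $Q_0$ be the set where it is attained. By analyticity, $Q_0$ is open, dense and of full measure. If $k=n$, the Hamiltonian fields of $f$ and $\{f,K\}$, for $f\in\mathcal S$, span the tangent space at every point over $Q_0$, and we are done. Suppose that $k<n$.

Along the zero section, Hamiltonian fields of functions of degree zero are vertical, those of degree one are tangent to the zero section, and the others vanish. Since $\Psi$ is admissible, it follows that $\grad\Psi(q)\in\mathcal H_q$ near $p$. So for every geodesic $\gamma$ starting at $p$ and all $f_1,\dots,f_k\in\mathcal S$,
\[
\dot\gamma\wedge\grad f_1\wedge\dots\wedge\grad f_k=0
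\]
for small positive times. By analyticity this holds for all times. Hence $\dot\gamma(t)\in\mathcal H_{\gamma(t)}$ whenever $\gamma(t)\in Q_0$.

Lift the metric and $\mathcal H$ to $\R^n$. For $m\in2\pi\mathbb Z^n$ let $r_m$ be the distance from $m$. This Lipschitz function is differentiable almost everywhere, and its gradient is then the final velocity of a minimizing geodesic from $m$. Thus $\grad r_m\in\mathcal H$ almost everywhere. Choose a smooth function $\chi\ge0$ with compact support that is positive on $[0,\operatorname{diam}Q]$, and define
\[
\Phi(\theta)=\frac{\sum_m\chi(r_m(\theta))\,m}{\sum_m\chi(r_m(\theta))},\qquad\theta\in\R^n .
\]
The sums are locally finite, so $\Phi$ is locally Lipschitz. Its differential vanishes on $\mathcal H^\perp\ne0$ almost everywhere. By the area formula, the image of $\Phi$ has measure zero. But $\Phi(\theta+m)=\Phi(\theta)+m$ for every $m\in2\pi\mathbb Z^n$. So $\Phi-\mathrm{id}$ is bounded, and $\Phi$ is onto by Brouwer's fixed point theorem. This contradiction shows that $k=n$.
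\end{proof}

\section{Concluding remarks}

We have taken the acceleration of the cart as the control. If the cart has positive mass, the applied force and the acceleration determine each other by an invertible affine feedback. The equivalence of (a) and (b), and the statements on prescribed time, then hold for force control as well, with piecewise continuous forces.

In \cite{Cai} the control enters through generalized forces $m_iu$ that do not depend on the angles. Here it enters through the inertial force of the moving support, as in \cite{LLM}. The parameter values excluded in \cite{Cai} thus belong to a different control field. For the support-driven system, Corollary~\ref{chain} shows that a double pendulum with point masses has no exceptional values, and Corollary~\ref{criterion} finds all of them when the mass is distributed.

The condition $a_j\ne0$ cannot simply be dropped. In the plane, a terminal rod hinged at its centre of mass turns at constant angular velocity whatever the cart does, so there are infinitely many orbits. We have also not treated planar bodies whose hinges and centre of mass are not collinear. For these the reflection $\sigma$ in Lemma~\ref{local} need not be an isometry, and gravity would have to be separated from the kinetic energy by another argument.

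\begin{thebibliography}{99}
\bibitem{AS} A.A. Agrachev, Yu.L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{Arn} V.I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed., Springer, 1988.
\bibitem{AF} K.J. {\AA}str\"om, K. Furuta, Swinging up a pendulum by energy control, Automatica 36 (2000) 287--295.
\bibitem{Bon} B. Bonnard, Contr\^olabilit\'e des syst\`emes non lin\'eaires, C. R. Acad. Sci. Paris S\'er. I Math. 292 (1981) 535--537.
\bibitem{BHB} C. Bowden, W. Holderbaum, V.M. Becerra, Strong structural controllability and the multilink inverted pendulum, IEEE Trans. Automat. Control 57 (2012) 2891--2896.
\bibitem{Cai} M.I. Caiado, Controllability of a planar inverted pendulum on a cart, arXiv:1203.4533 (2012).
\bibitem{GEK} T. Gl\"uck, A. Eder, A. Kugi, Swing-up control of a triple pendulum on a cart with experimental validation, Automatica 49 (2013) 801--808.
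\bibitem{Jur} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.
\bibitem{KPS} B. Kazandjian, E. Pozzoli, M. Sigalotti, Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations, arXiv:2509.24960 (2025).
\bibitem{LLM} T. Lee, M. Leok, N.H. McClamroch, Dynamics and control of a chain pendulum on a cart, arXiv:1211.4604 (2012).
\bibitem{LM} A.D. Lewis, R.M. Murray, Configuration controllability of simple mechanical control systems, SIAM J. Control Optim. 35 (1997) 766--790.
\bibitem{Mol} P. Molino, \emph{Riemannian Foliations}, Birkh\"auser, 1988.
\bibitem{RJME} A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt, Controllability of multi-agent systems from a graph-theoretic perspective, SIAM J. Control Optim. 48 (2009) 162--186.
\bibitem{Sar} A. Sarychev, Controlling multiparticle system on the line, II: periodic case, arXiv:0812.0997 (2008).
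\bibitem{SGP} I. Stewart, M. Golubitsky, M. Pivato, Symmetry groupoids and patterns of synchrony in coupled cell networks, SIAM J. Appl. Dyn. Syst. 2 (2003) 609--646.
\bibitem{Vel} W. Veltmann, \"Uber die Bewegung einer Glocke, Dinglers Polytechnisches Journal 220 (1876).
\end{thebibliography}
\end{document}
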